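# How Many Accounts per User Can a Statistical Analysis of Password Datasets Tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The guessing curve $\lambda_G$ is the success rate of an attacker who knows the password distribution and makes $G$ guesses. Blocki and Liu bound it with high confidence from independent samples, and use the feasibility of their linear program to screen out datasets with duplicated records. We ask when duplicates can be detected and corrected from frequency counts alone. Suppose that each of $n$ users contributes between one and $k$ copies of a password, and that neither $n$ nor the law of the number of copies is known. We prove a sharp threshold in $k$. For $k\le 4$, confidence intervals of any fixed width are available from $o(G)$ users. For $k\ge5$, sufficiently narrow intervals require $\Omega(G)$ users. In fact, duplication with at most five copies per user can produce exactly the frequency statistics of clean data from a different guessing curve. For $k=2$ we determine the optimal width, which is $\Theta(\min\{1,(G/n)^{1/2},(G/(n\log n))^{1/4}\})$. Thus unknown pairs preserve the logarithmic saving available for clean data, but raise the dependence on the accuracy from $\epsilon^{-2}$ to $\epsilon^{-4}$.

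## I. Introduction

An organization that chooses a lockout rule or a hashing cost needs to know how many accounts an attacker can break with $G$ guesses each. A conservative answer is $\lambda_G$, the total probability of the $G$ likeliest passwords. The password distribution is unknown, so $\lambda_G$ has to be inferred from a breached dataset or from an anonymized frequency list [2].

Blocki and Liu [1] gave distribution-free confidence bounds for this task. Their linear program (LP) searches over all distributions that fit the observed frequency counts, and it remains informative when $G$ exceeds the sample size. Its guarantee assumes independent records. However, one person may register several accounts with the same password. The resulting repetitions look like coincidences between different users, and such coincidences are the evidence on which the LP relies.

Blocki and Liu observed that the LP can also test independence. It is infeasible on the LinkedIn corpus, which has more records than e-mail addresses, and feasible on the eight datasets that they go on to analyze. They regard feasibility as supporting evidence and caution that it is not a guarantee.

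This leaves three questions. If a dataset passes such a test, can duplicates still invalidate the bounds? If it fails, can the bounds be repaired without knowing which records are copies? How much accuracy does a repair cost?

### A. Our Contributions

We let each user hold a random number of accounts, at most $k$, drawn from an unknown law. The table shows how many users are needed for a confidence interval of fixed small width $\epsilon$ as $G\to\infty$. The first row is the clean baseline, and the others are our results.

| Accounts per user | Users needed |
|---|---|
| $k=1$ | $O(G/(\epsilon^2\log G))$ |
| $k=2$ | $\Theta(G/(\epsilon^4\log G))$ |
| $k=3,4$ | $o(G)$ |
| $k\ge5$ | $\Theta_{k,\epsilon}(G)$ |

**Up to Four Accounts.** In the large-sample limit, the frequency counts determine the guessing curve even if a constant fraction of the records are copies (Theorem 1). In particular, passing a consistency test does justify the bounds computed under independence (Corollary 1).

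**Five Accounts.** We construct a duplication law on $\{1,\dots,5\}$ and a random password distribution whose frequency counts have exactly the law of clean data (Theorem 2). No test of the counts can detect this duplication. It makes the passwords look weaker at some guessing budgets and stronger at others, so it affects upper bounds as well as lower bounds.

**The Cost of Pairs.** For $k=2$ we find the minimax width up to absolute constants, for all $n$ and $G$ (Theorem 3).

### B. Related Work

**Estimating the Unseen.** The LP of [1] builds on Valiant and Valiant [3]. For independent samples, sorted probabilities can be learned down to the scale $1/(n\log n)$ [4], [5]. Testing whether $\lambda_G=1$ or $\lambda_G<1-\epsilon$ takes $\Theta(G/(\epsilon\log G))$ samples [6], [7]. None of these results allows an unknown duplication law. For Theorem 3 we borrow moment matching from this literature [8], together with the three-lines and duality methods of Polyanskiy and Wu [9].

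**Testing Independence.** Hutter [10] designed tests of independence based on frequency counts and showed that they can detect duplicated data. We study when the underlying distribution can be recovered, and when every such test must fail.

**Mixed and Compound Poisson Laws.** Geometric clusters of Poisson arrivals are again mixed Poisson, a classical instance of the closure of Bernstein functions under composition [11]. It is therefore easy to hide duplicates if their number is unbounded. Our concern is the bounded case. We use the representation of paired Poisson counts as a formal Gaussian mixture of Poissons, due to Kemp and Kemp [12] (see also [13]). Theorem 3 is similar in spirit to deconvolution with an unknown noise level [14]. We know of no earlier result giving the threshold between four and five, or the exponent $1/4$.

## II. Duplication Model and Notation

### A. Duplication Model

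Let $\mathcal P$ have probabilities $p_1\ge p_2\ge\cdots$, with no bound on the support size, and let $\lambda_G(\mathcal P)=\sum_{i\le G}p_i$. Let $\mathcal D_k$ be the set of laws on $\{1,\dots,k\}$. Each of $n$ independent users draws a password from $\mathcal P$ and, independently, a number $K$ from $D\in\mathcal D_k$. The dataset $S$ receives $K$ copies of that password. We call the data *clean* if $K\equiv1$.

Write $N=|S|$. Let $F_j$ count the passwords that occur exactly $j$ times, and let $\hat\lambda_G$ be the fraction of records covered by the $G$ most frequent passwords. The analyst receives $F=(F_1,F_2,\dots)$ and $k$, but not $n$ or $D$.

An interval $I=I(F,G)$ is *$k$-valid* if it contains $\lambda_G(\mathcal P)$ with probability at least $0.99$ for every $\mathcal P$, every $D\in\mathcal D_k$ and every number of users. Define

$$W_k(n,G)=\inf_{I\ k\text{-valid}}\ \sup_{\mathcal P,\ D\in\mathcal D_k,\ \text{at least } n\text{ users}}\mathbb E\,|I|.$$

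This width is nonincreasing in $n$ and nondecreasing in $k$. Throughout, $C$ denotes an absolute constant that may change from line to line.

### B. Notation

If $D$ has generating function $g$ and mean $\bar K$, put

$$\phi_D(s)=\frac{1-g(1-s)}{\bar K}=s-b_2s^2+b_3s^3-\cdots,\qquad b_j=\mathbb E\tbinom Kj/\bar K.$$

The $b_j$ are positive up to the degree of $\phi_D$. For a measure $\mu$ on $[0,\infty)$ of mass at most one, and for $c>0$, put

$$\Phi_\mu(u)=\int\frac{1-e^{-xu}}x\,d\mu,\qquad M_\mu(\tau)=\int\min\{1,\tau/x\}\,d\mu,\qquad \Lambda_c(\mu)=1-\sup_{\tau>0}\big(M_\mu(\tau)-c\tau\big).$$

The integrands are extended continuously to $x=0$. Note that $\Lambda_c\in[0,1]$ and that only $\tau\le1/c$ matters in the supremum.

The function $\Phi_\mu$ is analytic for $\operatorname{Re}u>0$ and 1-Lipschitz for $\operatorname{Re}u\ge0$. Its derivative $\Phi_\mu'(u)=\int e^{-xu}d\mu$ is positive on $(0,\infty)$ unless $\mu=0$. Directly from the definitions,

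$$\operatorname{Re}\Phi_\mu(u)\ge\Phi_\mu(\operatorname{Re}u),\qquad\int_0^\infty e^{-u\tau}M_\mu(\tau)\,d\tau=\frac{\Phi_\mu(u)}{u^2}.\tag{1}$$

We encode $\mathcal P$ by $\mu_{\mathcal P,N}=\sum_ip_i\delta_{Np_i}$. Since $\lambda_G=\inf_{t>0}\{Gt+\sum_i(p_i-t)_+\}$, we have $\lambda_G(\mathcal P)=\Lambda_{G/N}(\mu_{\mathcal P,N})$.

Finally, let $Z_x$ be the number of records created by $\mathrm{Poisson}(x/\bar K)$ users. For $\mu$ on $(0,\infty)$, the *predicted counts* are $m_j(\mu,D,N)=N\int\Pr[Z_x=j]\,d\mu(x)/x$. Since $\mathbb E(1-s)^{Z_x}=e^{-x\phi_D(s)}$,

$$\sum_{j\ge1}m_j\big(1-(1-s)^j\big)=N\,\Phi_\mu(\phi_D(s))\qquad(|1-s|\le1).\tag{2}$$

So the data reveal a composition, and our task is to separate its two factors.

## III. Theoretical Bounds and Their Limits

### A. Confidence Bounds That Allow for Duplicates

We extend the consistency approach of [1] by also searching over the duplication law. For each fixed law, the constraints are linear in the histogram.

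> **Task 1: the interval $I_k(F,G)$.**
> 1. Let $\mathcal C_k$ consist of the pairs $(\mathcal Q,D')$ with $D'\in\mathcal D_k$ and $\sum_j|F_j-m_j(\mu_{\mathcal Q,N},D',N)|\le A_kN^{3/4}$.
> 2. Take the smallest closed interval that contains $\lambda_G(\mathcal Q)$ for every pair in $\mathcal C_k$.
> 3. Intersect it with the interval $\hat\lambda_G\pm\sqrt{200kG/N}$.

**Lemma 1.** *There are constants $A_1\le A_2\le\cdots$ such that, for every $\mathcal P$, $D\in\mathcal D_k$ and $n$, with probability at least $0.99$ we have $\lambda_G(\mathcal P)\in I_k(F,G)$ for all $G$.*

The proof is in Appendix A. Step 3 already gives $W_k(n,G)\le\sqrt{800kG/n}$, so $O(kG/\epsilon^2)$ users always suffice. To do better, note that by (2) any two members of $\mathcal C_k$, encoded as $(\mu,\phi)$ and $(\nu,\psi)$, satisfy

$$|\Phi_\mu(\phi(s))-\Phi_\nu(\psi(s))|\le4A_kN^{-1/4}\qquad(|1-s|\le1).\tag{3}$$

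### B. At Most Four Accounts

**Theorem 1.** *Let $k\le4$. For every $\epsilon>0$ there is $N_0$ such that $|I_k(F,G)|\le\epsilon$ for every dataset with $N\ge N_0$ records and every $G\le N/\epsilon$. Hence $o(G)$ users suffice for any fixed width.*

Intuitively, a nonlinear $\phi_D$ of low degree takes some values twice in the region that the data can reach by analytic continuation. The composition inherits these repetitions, and they identify $\phi_D$.

**Lemma 2.** *Let $\mu,\nu$ be nonzero, and let $\phi,\psi$ come from laws in $\mathcal D_4$. If $\Phi_\mu\circ\phi=\Phi_\nu\circ\psi$ on $(0,1)$, then $\phi=\psi$ and $\mu=\nu$.*

*Proof.* It suffices to show $\phi=\psi$, since $\Phi_\mu$ determines $\mu$. The identity extends to the component $\Omega$ of $\{\operatorname{Re}\phi>0,\ \operatorname{Re}\psi>0\}$ that contains $(0,1)$. By continuity it extends to the boundary of $\Omega$.

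*Case 1: $\phi'\psi'$ has a positive zero.* Let $s_0$ be the first one, so that $(0,s_0]\subset\Omega$. Differentiating the identity shows that both $\phi'$ and $\psi'$ vanish at $s_0$. Also $\psi=\Phi_\nu^{-1}\circ\Phi_\mu\circ\phi$ near $s_0$, with a local inverse. Thus infinitely many $s$ near $s_0$ have a partner $t\ne s$ with $\phi(s)=\phi(t)$ and $\psi(s)=\psi(t)$.

By the polynomial form of Lüroth's theorem [15], the field $\mathbb R(\phi,\psi)$ equals $\mathbb R(\chi)$ for a polynomial $\chi$, and $\phi,\psi\in\mathbb R[\chi]$. Since $\chi$ is a rational function of $\phi$ and $\psi$, it is not injective, so $\deg\chi\ge2$. Normalize $\chi(0)=0$ and $\chi'(0)=1$. Then

$$\phi=\chi-\alpha\chi^2,\qquad\psi=\chi-\beta\chi^2.$$

If $\alpha\ne0$, then $\phi$ is a quartic with leading coefficient $-b_4<0$, so $\alpha>0$. Likewise $\beta\ge0$.

Now $\Phi_\mu(u-\alpha u^2)=\Phi_\nu(u-\beta u^2)$ for small $u>0$. If $\alpha>\beta$, this identity continues to $u=1/(2\alpha)$, which is a critical point of the left side only. By symmetry, $\alpha=\beta$.

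*Case 2: $\phi'\psi'$ has no positive zero.* An even degree would give a negative leading coefficient. So each polynomial is either $s$ or a cubic that increases on $(0,\infty)$, and $(0,\infty)\subset\Omega$.

Suppose first that $\phi$ is cubic and $\psi(s)=s$. The nonzero roots of $\phi$ are $x_0\pm iy_0$, where $x_0=b_2/(2b_3)>0$ and $y_0>0$. For $s=x_0+iy$ with $0\le y<y_0$, we have $\phi(s)=b_3s(y_0^2-y^2)$, so $s\in\Omega$. Letting $y\to y_0$ and using (1) gives $0=\operatorname{Re}\Phi_\nu(x_0+iy_0)\ge\Phi_\nu(x_0)>0$, a contradiction.

Suppose next that both are cubic, and write $\psi=\rho\phi+As^2+Bs$ with $\rho>0$. For large $t>0$ there is a point $t^*=e^{2\pi i/3}t+O(1)$ with $\phi(t^*)=\phi(t)$. We claim that $t^*\in\Omega$. For a cubic,

$$\operatorname{Re}\phi(x+iy)=\phi(x)-y^2\phi''(x)/2.$$

This is positive for all $y$ when $x>0$ is small, because $\phi''(0)<0$. At $x=-\xi$ it equals $b_2(y^2-\xi^2)+\xi(3b_3y^2-b_3\xi^2-1)$, which is positive for $0\le\xi\le y$ when $y$ is large. The same statements hold for $\psi$. So we can reach $t^*$ within $\Omega$ by moving up and then left.

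It follows that $\Phi_\nu(\psi(t))=\Phi_\nu(\psi(t^*))$. By (1) and monotonicity,

$$0\le\psi(t)-\operatorname{Re}\psi(t^*)=A\big(\tfrac32t^2+O(t)\big)+B\big(\tfrac32t+O(1)\big).$$

Hence $A>0$, or $A=0$ and $B\ge0$. Exchanging $\phi$ and $\psi$ replaces $(A,B)$ by $-(A,B)/\rho$. Therefore $A=B=0$, and $\phi'(0)=\psi'(0)$ gives $\rho=1$. ∎

*Proof of Theorem 1.* Suppose that the claim fails along a sequence with $N\to\infty$. By Step 3, $c_N=G/N$ is bounded away from zero. We obtain pairs $(\mu_N,\phi_N)$ and $(\nu_N,\psi_N)$ that satisfy (3) and have $|\Lambda_{c_N}(\mu_N)-\Lambda_{c_N}(\nu_N)|>\epsilon$.

Pass to a subsequence along which $c_N\to c>0$, the duplication laws converge, and the measures converge vaguely on $[0,\infty)$ to $\mu$ and $\nu$. The integrands defining $\Phi$ and $M$ are continuous and vanish at infinity, so these functions converge pointwise. With the Lipschitz bound, (3) gives $\Phi_\mu\circ\phi=\Phi_\nu\circ\psi$ on $(0,1)$. Either both measures vanish or Lemma 2 applies. In both cases $\mu=\nu$.

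Since $M$ is nondecreasing, rounding $\tau$ up to a finite grid of spacing $\tau_0$ changes $\Lambda_{c_N}$ by at most $c_N\tau_0$. Hence both $\Lambda_{c_N}(\mu_N)$ and $\Lambda_{c_N}(\nu_N)$ tend to $\Lambda_c(\mu)$, a contradiction. ∎

The analogue of the test in [1] accepts a dataset when $\mathcal C_1$ is nonempty. Since $I_1\subseteq I_4$, we obtain the following guarantee.

**Corollary 1.** *Let $D\in\mathcal D_4$ and $n\ge N_0$. With probability at least $0.99$, for every $G\le N/\epsilon$, every point of $I_1(F,G)$ is within $\epsilon$ of $\lambda_G(\mathcal P)$.*

### C. Five Accounts

A *random instance* consists of a duplication law, a random password distribution and a random number of users. In the impossibility results, $N$ denotes the expected number of records.

**Theorem 2.** *There is an absolute $\gamma>0$ with the following property. For every $\eta>0$ there is $D\in\mathcal D_5$ with $\Pr[K>1]\le\eta$ and, for each $N$, two random instances. One has law $D$ and distribution $\mathcal P$. The other is clean and has distribution $\mathcal Q$. They satisfy:*

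*(a) The frequency counts $F$ have exactly the same law in both instances.*

*(b) For each $c>0$ and $G\sim cN$, the values $\lambda_G(\mathcal P)$ and $\lambda_G(\mathcal Q)$ converge in probability to constants. The difference of these constants exceeds $4\gamma$ for some $c$, and is below $-4\gamma$ for some other $c$.*

*Moreover, there is $c_0$ such that $W_k(n,G)\ge\gamma$ for all $k\ge5$, all large $G$ and all $n\le G/c_0$.*

By (a), any test that rejects every clean instance with probability at most $\delta$ also rejects the duplicated instance with probability at most $\delta$.

The main step is an exact counterexample to Lemma 2 in degree five. We start from a Chebyshev polynomial whose critical values are purely imaginary. We then add even terms with the signs that a duplication law requires. A quadratic term alone pushes the nearest critical values into the right half-plane, where the data can detect them. A quartic term can push them out again, and the quintic term keeps it under control at infinity.

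**Lemma 3.** *There are $D\in\mathcal D_5$ of degree five and a probability measure $\mu$ on $(0,\infty)$ with finite mean such that $\Phi_\mu(\phi_D(s))=\ln(1+s)$ for all $s\ge0$.*

*Proof.* Let $T(t)=5t+20t^3+16t^5$, so that $T(\sinh\theta)=\sinh5\theta$. Put $R(t)=t^2/20+t^4$ and $T_\epsilon=T-\epsilon R$.

*A contour.* Consider the path in the $\theta$-plane that runs straight from $-\pi/10$ to $\pi/10+i\pi/5$, and then horizontally to the right. Join it to its complex conjugate, orient it upward, and let $\Gamma$ be its image under $\sinh$.

On the straight piece, $\theta=r+i(r+\pi/10)$ with $|r|\le\pi/10$, and $\operatorname{Re}T=-\sinh5r\,\sin5r$. On the horizontal piece, $\theta=r+i\pi/5$ and $T=-\sinh5r$. Thus $\operatorname{Re}T\le0$ on $\Gamma$, with equality only at $\pm i\sin(\pi/10)$, and $|\operatorname{Re}T|\asymp|t|^5$ at infinity.

Since $\sin^2(\pi/10)>1/20$, we have $\operatorname{Re}R>0$ near these two points. On the rest of $\Gamma$, $|R|\le C|\operatorname{Re}T|$. Hence $\operatorname{Re}T_\epsilon\le\frac12\operatorname{Re}T$ on $\Gamma$ for all small $\epsilon\ge0$. Define the real function

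$$f_\epsilon(x)=1+\frac1{2\pi i}\int_\Gamma e^{xT_\epsilon(t)}\,\frac{dt}t\qquad(x>0).$$

On $\Gamma$ we have $|e^{xT_\epsilon}-e^{xT}|\le\min\{2,\epsilon|R|/|\operatorname{Re}T|\}$ for every $x>0$. By dominated convergence, $f_\epsilon\to f_0$ uniformly on $(0,\infty)$ as $\epsilon\to0$.

*Positivity.* In the $\theta$-plane, move the path to the segment $[-i\pi/5,i\pi/5]$, indented to the left of $0$, together with the two horizontal rays. This gives

$$f_0(x)=\frac12+\frac1\pi\int_0^{\pi/5}\sin(x\sin5y)\cot y\,dy+\frac1\pi\int_0^\infty e^{-x\sinh5r}\operatorname{Im}\coth\!\big(r+\tfrac{i\pi}5\big)\,dr.$$

The function $\operatorname{Im}\coth(r+i\pi/5)$ is negative and has integral $\pi/5-\pi/2$. So the last term lies in $[-3/10,0]$.

The first integral is nonnegative for $x\le\pi$. For $x\ge\pi$, subtract the weight $5\cot5y\cdot\mathbf 1[y\le\pi/10]$ from $\cot y$. This weight contributes $\int_0^x\frac{\sin v}v\,dv>1.41$. The remaining weight is nonnegative and has total mass $\ln(5\sin(\pi/5))<1.08$. So the first integral is again nonnegative. The same decomposition shows that it is bounded.

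Therefore $f_0$ is bounded and $f_0\ge1/5$. Fix $\epsilon\in(0,1)$ so small that $f_\epsilon$ is bounded and positive. Note that $T_\epsilon'>0$ on $[0,\infty)$.

*The Laplace transform.* For $t_0>0$ and $u=T_\epsilon(t_0)$, Fubini's theorem gives

$$\int_0^\infty e^{-xu}f_\epsilon(x)\,dx=\frac1u+\frac1{2\pi i}\int_\Gamma\frac{dt}{t\,(u-T_\epsilon(t))}.$$

The contour is asymptotic to the rays $\arg t=\pm\pi/5$. So for large $t_0$ the only poles to its right are $0$ and $t_0$. Closing it to the right yields

$$\int_0^\infty e^{-xT_\epsilon(t_0)}f_\epsilon(x)\,dx=\frac1{t_0T_\epsilon'(t_0)}.\tag{4}$$

By analyticity, (4) holds for all $t_0>0$.

*The duplication law.* The first five derivatives of $T_\epsilon$ at $0$ have signs $+,-,+,-,+$. Fix $a>0$ so small that the same is true at $2a$. Then

$$g(z)=\frac{T_\epsilon(2a)-T_\epsilon(2a-az)}{T_\epsilon(2a)-T_\epsilon(a)}$$

has positive coefficients in degrees $1,\dots,5$, with $g(0)=0$ and $g(1)=1$. It defines a law $D$ with $\phi_D(s)=(T_\epsilon(a+as)-T_\epsilon(a))/\beta$, where $\beta=aT_\epsilon'(a)$.

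Let $d\mu(y)=e^{-yT_\epsilon(a)/\beta}f_\epsilon(y/\beta)\,dy$, which has an exponential tail. At $t_0=a(1+s)$, equation (4) becomes $\Phi_\mu'(\phi_D(s))\,\phi_D'(s)=1/(1+s)$. Setting $s=0$ shows that $\mu$ has mass one. Integrating proves the lemma. ∎

To turn measures into datasets, we use the *Poisson instance* of $(\mu,D,N)$. Draw points $x_i$ from a Poisson process with intensity $N\,d\mu(x)/x$, and let $X=\sum_ix_i$. Use password probabilities $x_i/X$ and $\mathrm{Poisson}(X/\bar K)$ users. The next two lemmas are proved in Appendix A.

**Lemma 4.** *Let $\mu$ be a probability measure on $(0,\infty)$ with mean $\bar x$. In its Poisson instance, the $F_j$ are independent Poisson variables with means $m_j(\mu,D,N)$. There is a variable $Z$ with $\mathbb EZ^2\le4\bar x/N$ such that $|X/N-1|\le Z$ and $|\lambda_G-\Lambda_{G/N}(\mu)|\le3Z$.*

**Lemma 5.** *Suppose that two random instances with laws in $\mathcal D_k$ give distributions of $F$ within total variation distance $0.1$. Suppose that, with probability at least $0.9$ each, the first has $\lambda_G\le\ell_0$ and at least $n$ users, and the second has $\lambda_G\ge\ell_1$ and at least $n$ users. Then $W_k(n,G)\ge(\ell_1-\ell_0)/2$.*

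*Proof of Theorem 2.* Take $\mu$ and $D$ from Lemma 3. Let $d\nu=e^{-x}dx$, so that $\Phi_\nu(s)=\ln(1+s)$. By (2) and Lemma 4, the Poisson instance of $(\mu,D,N)$ and the clean Poisson instance of $\nu$ have the same law of $F$. In both, the $F_j$ are independent with means $N2^{-j}/j$.

We have $\phi_D(s)<s$ for small $s>0$ and $\phi_D(s)>s$ for large $s$. So $\Phi_\mu-\Phi_\nu$ takes both signs, and by (1) so does $M_\mu-M_\nu$. Concavity of $M$ gives $M(\tau)=\inf_{c>0}(1-\Lambda_c+c\tau)$. Hence $\Lambda_c(\mu)-\Lambda_c(\nu)$ takes both signs as well. With Lemma 4, this proves (b) for some $\gamma>0$.

Both instances have at least $N/6$ users with probability tending to one. Apply Lemma 5 with $N=G/c$, where $c$ is one of the values in (b). This gives the bound on $W_k$.

Finally, keep each record with probability $t$, and discard users with no remaining record. This replaces $\phi_D(s)$ by $\phi_D(ts)/t$, and $\Pr[K>1]\to0$ as $t\to0$. Replace $\mu$ and $\nu$ by their images under $x\mapsto tx$. The identity $\Phi_\mu\circ\phi_D=\Phi_\nu$ is preserved, and the same gaps now occur at $c/t$. ∎

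### D. The Optimal Width for Two Accounts

**Theorem 3.** *For all $n\ge2$ and $G\ge1$,*

$$W_2(n,G)=\Theta\Big(\min\Big\{1,\ \Big(\frac Gn\Big)^{1/2},\ \Big(\frac G{n\ln n}\Big)^{1/4}\Big\}\Big),$$

*with absolute constants. The interval $I_2$ attains this width.*

Here $\phi_D(s)=\phi_a(s):=s-as^2$, where $a\in[0,1/2]$ is the fraction of redundant records. Put $c=G/N$ and $L=\ln N$. The passwords near rank $G$ have expected count at most $1/c$.

Intuitively, pairing adds Gaussian noise of variance $2ax$ to an expected count $x$. Ignoring this noise can shift $\lambda_G$ by about $\sqrt{ac}$. The data expose the noise through the critical point $1/(2a)$ of $\phi_a$, but only when $a$ exceeds roughly $1/\sqrt{cL}$. The worst case is at this boundary, where the shift is $(c/L)^{1/4}$.

Appendix B proves the guarantee for $I_2$, and Appendix C proves the matching impossibility result. Setting $a=0$ in Appendix B also gives the clean baseline $W_1(n,G)=O(\sqrt{G/(n\ln n)})$ for $G\ge n$.

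## IV. Discussion

**Interpreting a Passed Test.** Feasibility justifies the bounds only together with an assumption about how duplicates arise. A cap of four accounts is sufficient asymptotically, and a cap of five is not. Corollary 1 concerns the full set of constraints in Task 1, whereas the experiments in [1] constrain only $F_1,\dots,F_5$. We make no claim that any dataset in [1] is affected.

**Collecting Frequency Lists.** Both impossibility results use the fact that the analyst cannot link records or count users. An organization that collects its own list can avoid the problem by keeping one record per user before anonymizing it.

**Limitations.** We assume that the number of accounts is independent of the password. We have not optimized constants or studied efficient implementations of Task 1. In particular, the constant $\gamma$ that our construction gives is small.

## V. Conclusion

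Under an unknown bounded duplication law, the guessing curve can be estimated to every fixed accuracy from $o(G)$ users if and only if no user has more than four accounts. With two accounts, the optimal dependence on the accuracy is $\epsilon^{-4}$. With five, duplicates can be exactly invisible. Our proof for three and four accounts is by compactness and gives no rate, so the optimal width in those two cases remains open.

## Appendix A. Missing Proofs of Lemmas 1, 4 and 5

*Proof of Lemma 1.* Changing one user changes $F_j$ by at most two, so the Efron–Stein inequality gives $\operatorname{Var}F_j\le2n$. Also $\sum_{j>J}\mathbb EF_j\le kn/J$. Taking $J=\lceil n^{1/4}\rceil$ gives $\sum_j\mathbb E|F_j-\mathbb EF_j|\le Ckn^{3/4}$.

Write $m_j(t)=\sum_i\Pr[Z_{tp_i}=j]$. The bound $d_{TV}(\mathrm{Bin}(n,p),\mathrm{Poisson}(np))\le p$ from [16] gives $\sum_j|\mathbb EF_j-m_j(n\bar K)|\le2$. Coupling the Poisson variables gives $\sum_j|m_j(N)-m_j(n\bar K)|\le2|N-n\bar K|$, whose expectation is at most $2k\sqrt n$. Since $N\ge n$, Markov's inequality shows that $(\mathcal P,D)\in\mathcal C_k$ with probability at least $0.995$, for $A_k=Ck$.

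Condition on the account numbers $K_1,\dots,K_n$. The vector $\hat p$ of empirical frequencies then satisfies $\mathbb E\|\hat p-p\|_2^2\le\sum_uK_u^2/N^2\le k/N$. The sum of the $G$ largest coordinates is $\sqrt G$-Lipschitz in $\ell_2$. So Step 3 is valid for all $G$ with probability at least $0.995$. ∎

*Proof of Lemma 4.* Given the points, the password counts are independent copies of $Z_{x_i}$. The first claim follows from the marking theorem for Poisson processes.

Let $\tilde\mu=N^{-1}\sum_ix_i\delta_{x_i}$ and $Z=\sup_t|(\tilde\mu-\mu)([0,t])|$. The process inside the supremum is a martingale with total variance $\bar x/N$. Doob's inequality gives $\mathbb EZ^2\le4\bar x/N$, and clearly $|X/N-1|\le Z$.

Since $M_\mu(\tau)=\int_\tau^\infty\mu([0,t])\,\tau t^{-2}dt$, we have $|M_{\tilde\mu}-M_\mu|\le Z$. With $c=G/N$, it follows that $\lambda_GX/N=\inf_\tau\{c\tau+X/N-M_{\tilde\mu}(\tau)\}$ is within $2Z$ of $\Lambda_c(\mu)$. It is also within $Z$ of $\lambda_G$. ∎

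*Proof of Lemma 5.* In the first instance, a valid interval contains a point at most $\ell_0$ with probability at least $0.89$. In the second, this therefore happens with probability at least $0.79$. In the second instance, with probability at least $0.89$, there are at least $n$ users and the interval contains a point at least $\ell_1$. Both events occur with probability greater than $1/2$. ∎

## Appendix B. Proof of Theorem 3: The Width of $I_2$

We first prove a smoothing inequality and a continuation bound.

**Lemma 6.** *Let $\kappa=\sup_{\operatorname{Re}u=c}|\Phi_\mu(u)-\Phi_\nu(u)|/|u|^2$. Then $|\Lambda_c(\mu)-\Lambda_c(\nu)|\le C\sqrt{c\kappa}$.*

*Proof.* We may assume $0<c\kappa\le1$. Let $h=\sqrt{\kappa/c}$, and let $U$ be the sum of two independent uniform variables on $[0,h]$. For $0<\tau\le1/c$, equation (1) and Parseval's identity give, with $u=c+i\omega$,

$$\mathbb E(M_\mu-M_\nu)(\tau+U)=\frac1{2\pi}\int\frac{\Phi_\mu(u)-\Phi_\nu(u)}{u^2}\,e^{u\tau}\Big(\frac{e^{uh}-1}{uh}\Big)^2d\omega.$$

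By Plancherel's identity, the absolute value is at most $e\kappa h^{-2}\int_0^he^{2ct}dt\le e^3\kappa/h$. Hence

$$M_\mu(\tau)\le\mathbb EM_\mu(\tau+U)\le1-\Lambda_c(\nu)+c\tau+ch+e^3\kappa/h.$$

Subtract $c\tau$, maximize over $\tau$, and use symmetry. ∎

**Lemma 7.** *Let $r,h>0$, $\alpha\ge0$, $0<\rho<1$ and $w(\zeta)=|\zeta|^{-2}+r^2$. Suppose that $E$ is analytic for $\operatorname{Re}\zeta>\alpha$, with $|E'|\le2|\zeta|^{-2}$ there. Suppose also that $|E|\le\rho hw$ for $\operatorname{Re}\zeta\ge\alpha+h$. Then, for $\operatorname{Re}\zeta>\alpha$ and $\sigma=\min\{\operatorname{Re}\zeta-\alpha,h\}$,*

$$|E(\zeta)|\le\frac{17\,h\,w(\zeta)\,\rho^{\sigma/(2h)}}{\ln(1/\rho)}.$$

*Proof.* Since $\rho\le\rho^{1/2}/\ln(1/\rho)$, only the case $\sigma<h$ needs proof. On the line $\operatorname{Re}\zeta=\alpha+2h$, Cauchy's estimate with radius $h$ gives $|E'|\le4\rho w$. The analytic function $v(\zeta)=(1/\zeta+r)^2$ satisfies $w\le|v|\le2w$. The three-lines theorem, applied to $E'/v$, gives $|E'|\le8w\rho^{(\operatorname{Re}\zeta-\alpha)/(2h)}$ in the strip. Integrate horizontally from $\zeta$ to the line $\operatorname{Re}\zeta=\alpha+2h$, noting that $w$ decreases along the way. ∎

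Let $L=\ln N$ and $c=G/N$. Step 3 of Task 1 handles $c\le1/L$, and the cases $c\ge L$ and bounded $N$ are trivial. So assume that $1/L\le c\le L$ and that $N$ is large. Take two members $(\mu,\phi_a)$ and $(\nu,\phi_b)$ of $\mathcal C_2$, with $a\ge b$. It suffices to show

$$\Delta:=|\Lambda_c(\mu)-\Lambda_c(\nu)|\le C(c/L)^{1/4}.$$

Write $s=1/\zeta$ and $E(\zeta)=\Phi_\mu(\phi_a(s))-\Phi_\nu(\phi_b(s))$. For $\operatorname{Re}\zeta>a$, both $\phi_a(s)$ and $\phi_b(s)$ have positive real part, and $|\phi_a'(s)|,|\phi_b'(s)|\le1$. The disc in (3) corresponds to $\operatorname{Re}\zeta\ge1/2$. So Lemma 7 applies with $r=1/L$, $\alpha=a$, $h=1/2$ and $\rho=N^{-1/5}$. With $\theta=e^{-aL/20}$, it gives

$$|E|\le Cw/L\quad(\operatorname{Re}\zeta>a),\qquad|E|\le C\theta^2w/L\quad(\operatorname{Re}\zeta\ge3a/2).\tag{5}$$

Note that $w(1/u)\le2|u|^2$ on the line $\operatorname{Re}u=c$. Let $C_1$ be a large absolute constant.

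**Few duplicates: $a\le C_1/\sqrt{cL}$.** Given $u$ with $\operatorname{Re}u=c$, put $\zeta=1/u+a$. Then $|s|\le|u|$, and both $\phi_a(s)$ and $\phi_b(s)$ are within $2a|u|^2$ of $u$. The Lipschitz bound and (5) give $\kappa\le C(a+1/L)$. By Lemma 6,

$$\Delta\le C\sqrt{c(a+1/L)}\le C(c/L)^{1/4}.$$

**Many duplicates: $a>C_1/\sqrt{cL}$.** Now $aL\ge C_1\sqrt{L/c}\ge C_1$. Let $q=\Phi_\nu'(2/(3a))$. The polynomial $\phi_a$ takes the same value at $1/(3a)$ and $2/(3a)$, while the values of $\phi_b$ at these points differ by $(a-b)/(3a^2)$. Since $\Phi_\nu'$ is nonincreasing, (5) gives

$$q\,(a-b)\le C\theta^2/L.$$

*Suppose that $q\ge\theta$.* Then $a-b\le C\theta/L$. Every $u$ with $\operatorname{Re}(1/u)\ge4a$ equals $\phi_a(s)$ for some $s$ with $\operatorname{Re}(1/s)\ge2a$ and $|s|\le2|u|$. To see this, write $1/s=a(1+\omega)$, so that $1/u=a(2+\omega+1/\omega)$. The root with $|\omega|\ge1$ has $\operatorname{Re}\omega\ge1$, and then $|u|=|s||1-as|\ge|s|/2$. For such $u$,

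$$|\Phi_\mu(u)-\Phi_\nu(u)|\le|E(1/s)|+(a-b)|s|^2\le C\theta\,w(1/u)/L\le4a\theta\,w(1/u).$$

Apply Lemma 7 to $(\Phi_\mu-\Phi_\nu)(1/\zeta)$, with $\alpha=0$, $h=4a$ and $\rho=\theta$. This gives $\kappa\le C/L$, so $\Delta\le C\sqrt{c/L}$.

*Suppose that $q<\theta$.* Jensen's inequality gives $\Phi_\nu'(1/(6a))\le\theta^{1/4}$. On the interval $[1/(4a),1/(3a)]$ we have $\phi_b\ge1/(6a)$, so $\Phi_\nu\circ\phi_b$ increases there by at most $\theta^{1/4}/(12a)$. On the same interval, $\Phi_\mu\circ\phi_a$ increases by at least $5\Phi_\mu'(1/a)/(144a)$. By (5), both $\Phi_\mu'(1/a)$ and $\Phi_\nu'(1/a)$ are therefore at most $C\theta^{1/4}$. Since $a^2cL\ge C_1^2\ge160$,

$$1-\Lambda_c(\mu)\le\mu([0,1/c])\le Ce^{1/(ac)-aL/80}\le Ce^{-aL/160}\le C\sqrt{c/L}.$$

The same bound holds for $\nu$, so again $\Delta\le C\sqrt{c/L}$. ∎

## Appendix C. Proof of Theorem 3: No Narrower Interval Exists

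Put $N=4n$, $L=\ln N$ and $c=G/N$. Since $W_2$ is nonincreasing in $n$, it suffices to treat large $n$ and $c\le L$. Let $Y_x$ be Gaussian with mean $x$ and variance $2ax$. Then $\mathbb Ee^{-sY_x}=e^{-x\phi_a(s)}$, as in [12].

### A. The Range $c\le1/(4L)$

Let $a=1/4$ and $x=1/(2c)\ge2L$. The first instance is uniform on $2G$ passwords, with law $\phi_a$ and $\mathrm{Poisson}(N/\bar K)$ users. It has $\lambda_G=1/2$.

The second instance is clean. Its $2G$ password weights are the positive parts of independent copies $Y^{(i)}$ of $Y_x$. Its number of users is Poisson, with mean equal to the total weight.

In each instance the password counts are independent. The generating functions of a single count, in the variable $z=1-s$, differ in coefficient $\ell_1$ norm by at most

$$2\,\mathbb E\big[e^{-2Y_x}\mathbf 1\{Y_x<0\}\big]\le2e^{-x}\le2N^{-2}.$$

So the laws of $F$ are within distance $o(1)$.

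With probability $1-o(1)$, all $Y^{(i)}$ are positive, their sum is at most $2N$, and both instances have at least $n$ users. Choosing the heavier password from each of $G$ pairs then shows that the second instance has

$$\lambda_G-\tfrac12\ge\frac1{4N}\sum_{j\le G}|Y^{(2j)}-Y^{(2j-1)}|.$$

Each summand exceeds $0.03\sqrt x$ with probability at least $0.975$. By Markov's inequality, at least half of them do so with probability at least $0.95$. Lemma 5 gives $W_2(n,G)=\Omega(G\sqrt x/N)=\Omega(\sqrt c)$.

### B. The Range $1/(4L)\le c\le L$

The Gaussian can now be negative too often to ignore. We cancel its negative part by slightly changing the weights of the more popular passwords.

**The duplicated instance.** Let $V$ be the minimum of $400Lc$ and a variable with density $\frac12v^{-3/2}$ on $[1,\infty)$. Define $x_*$ by $cx_*=\frac14+\frac12\mathbb E[1/V]$. Let $\mu$ be the equal mixture of $\delta_{x_*}$ and the law of $x_*V$.

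Then $1/(4L)\le x_*\le3L$. The measure $\mu$ is supported in $[x_*,300L]$, and its continuous part has density $\frac14\sqrt{x_*}\,x^{-3/2}$ on $[x_*,100L)$. Taking $\tau=x_*$ shows that $\Lambda_c(\mu)\le3/4$.

Put $B=\sqrt{x_*L}\ge1/2$ and $a=\eta x_*/B$, where $\eta>0$ is a small absolute constant. Thus $a\le\min\{1/4,x_*\}$. Define a signed measure of total mass one by

$$\sigma(dy)=\int\frac yx\Pr[Y_x\in dy]\,d\mu(x)=\sigma_+(dy)-\sigma_-(dy),$$

where $\sigma_+$ lives on $y>0$ and $\sigma_-$ on $y<0$. Then

$$\int e^{-sy}d\sigma=\frac d{ds}\Phi_\mu(\phi_a(s)).\tag{6}$$

Restricting the integral defining $\sigma$ to $x\in[y,y+\sqrt{ay}]$ shows that $\sigma_+$ has density at least $\sqrt{x_*}\,y^{-3/2}/C$ on $[x_*,48L]$.

**Cancelling the negative part.** Let $q$ be a polynomial of degree at most $d=\lceil6000L\rceil$. For $y<0<\alpha<\beta$ we have

$$|q(y)|\le e^{2d\sqrt{(\alpha-y)/(\beta-\alpha)}}\int_\alpha^\beta\frac{|q(x)|\sqrt{(\alpha-y)(\beta-y)}}{\pi(x-y)\sqrt{(x-\alpha)(\beta-x)}}\,dx.$$

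Here the weight in the integral is the harmonic measure of $[\alpha,\beta]$ seen from $y$ [17]. The Green function with pole at infinity is $g(y)=\operatorname{arcosh}(1+2\frac{\alpha-y}{\beta-\alpha})\le2\sqrt{\frac{\alpha-y}{\beta-\alpha}}$. The inequality follows from the subharmonicity of $\ln|q|-dg$ off the interval and from Jensen's inequality.

Take $[\alpha,\beta]=[tx_*,24tL]$, and average over $t\in[1,2]$. The weight is at most $1+|y|/x_*$ times its value at $y=0$. The average of the latter is at most $C\sqrt{x_*}\,x^{-3/2}$. Indeed, for $x\le12L$ only the factor $(x-\alpha)^{-1/2}$ is singular, and its average is $O(x^{-1/2})$. For $x\ge12L$ only $(\beta-x)^{-1/2}$ is singular, and its average is $O(L^{-1/2})$. Therefore

$$|q(y)|\le Ce^{CB(1+|y|/x_*)}\int|q|\,d\sigma_+\qquad(y<0),$$

with $C$ independent of $\eta$.

We integrate this against $\sigma_-$. The factor $|y|/x\le|y|/x_*$ in $\sigma_-$ is absorbed by enlarging $C$. For small $\eta$ we have $CB/x_*\le1/(2a)$. Also $\mathbb Ee^{-Y_x/(2a)}=e^{-x/(4a)}\le e^{-B/(4\eta)}$ for $x\ge x_*$. Hence, for small $\eta$,

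$$\Big|\int q\,d\sigma_-\Big|\le\delta\int|q|\,d\sigma_+,\qquad\delta=e^{-B/(8\eta)}\le\tfrac12.$$

By the Hahn–Banach theorem, there is a function $h$ with $|h|\le\delta$ such that $\int qh\,d\sigma_+=\int q\,d\sigma_-$ for all these polynomials. Set $\nu=(1-h)\sigma_+$. This is a probability measure on $(0,\infty)$ whose moments agree with those of $\sigma$ up to order $d$. In particular, its mean is $O(L)$.

**The instances are indistinguishable.** Compare the Poisson instance of $(\mu,\phi_a)$ with the clean Poisson instance of $\nu$. Let their predicted counts be $m_j$ and $m_j'$. By (2) and (6),

$$\sum_jj(m_j'-m_j)z^{j-1}=N\int e^{-(1-z)y}\,d(\nu-\sigma).$$

Expand the exponential in powers of $y$. The terms up to order $d$ vanish, and $(1-z)^j$ has coefficient $\ell_1$ norm $2^j$. Since $|\nu-\sigma|\le|\sigma|$,

$$\sum_j|m_j-m_j'|\le N2^{-d}\int e^{4|y|}\,d|\sigma|\le N2^{-d}x_*^{-1}\sup_{x\le300L}\mathbb Ee^{5|Y_x|}\le8L\,2^{-d}N^{3601}=o(1).$$

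By Lemma 4, the laws of $F$ are within distance $o(1)$.

**The guessing curves differ.** For every $\tau>0$,

$$\int(1-\tau/y)_+\,d\sigma_+=\int\frac{\mathbb E(Y_x-\tau)_+}x\,d\mu(x).$$

On the component $x_*V$, use $\mathbb E(Y_x-\tau)_+\ge x-\tau$. On the atom at $x_*$, restrict to the event $Y_{x_*}>x_*$, which gives $\mathbb E(Y_{x_*}-\tau)_+\ge\frac12(x_*-\tau)+\sqrt{ax_*/\pi}$. After adding $c\tau$, the terms in $\tau$ cancel by the choice of $x_*$. Since $\sigma_+$ has mass at most two,

$$\Lambda_c(\nu)\ge\frac34+\frac12\sqrt{\frac\eta{\pi B}}-2\delta\ge\frac34+\frac14\sqrt{\frac\eta{\pi B}}$$

for small $\eta$.

Thus $\Lambda_c(\nu)-\Lambda_c(\mu)=\Omega(B^{-1/2})=\Omega((c/L)^{1/4})$. The fluctuations in Lemma 4 are of order $\sqrt{L/N}$, which is negligible in comparison. Both instances have at least $n$ users with probability $1-o(1)$. Lemma 5 completes the proof. ∎
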